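# A Short Proof of Almost Sure Bootstrap Consistency for the Average Value at Risk

Claude

*Autonomous unpublished manuscript*

**Abstract:** The three main theorems of Beutner and Zähle (2018) on almost sure bootstrap consistency for the Average Value at Risk are proved without empirical process theory. They concern the multiplier bootstrap for i.i.d. observations and the blockwise bootstrap, with blocks of length $O(n^\gamma)$, $\gamma<1/2$, for geometrically $\beta$-mixing observations. They assume weighted moment conditions and uniqueness of the relevant quantile. Our proof rests on one exact identity, which treats single and collective risks together and reduces each theorem to a second moment bound and a one-dimensional central limit theorem. The same argument shows that geometric strong mixing suffices and that the claim number only needs a finite mean.

**Keywords:** Average Value at Risk; compound distribution; multiplier bootstrap; blockwise bootstrap; strong mixing; Fréchet differentiability

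## 1. Introduction

Fix a level $\alpha\in(0,1)$, and let $\mathbf F_1$ be the set of distribution functions with a finite first moment. The Average Value at Risk, or Expected Shortfall, of $G\in\mathbf F_1$ is

$$\mathcal R_\alpha(G):=-\int_{-\infty}^0 g_\alpha(G(x))\,dx+\int_0^\infty\big(1-g_\alpha(G(x))\big)\,dx,\tag{1}$$

where $g_\alpha(t):=\max\{t-\alpha,0\}/(1-\alpha)$. We write $g_\alpha':=\mathbb 1_{(\alpha,1]}/(1-\alpha)$. In the collective risk model, the number of claims has a counting density $p=(p_k)_{k\ge0}$, and the total claim has distribution function $\mathcal C_p(G):=\sum_{k\geq 0} p_kG^{*k}$. Throughout we assume $m:=\sum_k kp_k<\infty$. Then $\mathcal C_p$ maps $\mathbf F_1$ into itself, and we can set

$$T:=\mathcal R_\alpha\circ\mathcal C_p .$$

Single risks are the case $p_1=1$, in which $T=\mathcal R_\alpha$. Given observations $X_1,\dots,X_n$ with distribution function $F$, one estimates $T(F)$ by $T(\widehat F_n)$, where $\widehat F_n:=\frac1n\sum_{i=1}^n\mathbb 1_{[X_i,\infty)}$.

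For single risks and i.i.d. data this estimator is an L-statistic, and much is known. Asymptotic normality follows from Stigler (1974), and consistency of Efron's bootstrap from Gribkova (2002). Gribkova et al. (2025) linearize integrated quantiles directly, bounding the remainder through the sup-norm of $\widehat F_n-F$. Beare and Kaji (2026) treat Efron's bootstrap for the whole integrated quantile process of i.i.d. data. For dependent data, Beutner and Zähle (2016) proved bootstrap consistency in probability.

The almost sure results for collective risks and for the blockwise bootstrap are due to Beutner and Zähle (2018), and we know of no proof other than theirs. It starts from functional central limit theorems in a weighted sup-norm (Shorack and Wellner 1986; Arcones and Yu 1994) and their almost sure bootstrap versions (van der Vaart and Wellner 1996; Bühlmann 1995). These are transferred to $T$ by a delta-method for the open-ball $\sigma$-algebra. This requires bracketing estimates, a weighted Glivenko–Cantelli theorem, two differentiability proofs, the convolution inequalities of Pitts (1994), and a chain rule.

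The present article shows that all of these steps can be omitted. There is an exact identity

$$T(G)-T(H)=-\int a_{G,H}(x)\,(G-H)(x)\,dx,$$

in which $a_{G,H}$ is uniformly bounded and converges almost everywhere when $G$ and $H$ tend weakly to $F$. By the Cauchy–Schwarz inequality, $T$ is therefore strictly Fréchet differentiable in a weighted $L^2$-norm. Hence the empirical process and its bootstrap version need not be shown to converge. They only need to be bounded in probability in this norm, and that is a variance computation. Apart from textbook facts on independent variables and martingales, we use only Davydov's covariance inequality and Ibragimov's central limit theorem for real random variables. No bootstrap limit theorem is quoted.

Several ingredients have precedents. Fréchet differentials of L-statistics appear in Boos (1979), and differentiability in integral norms in Shao (1993). Deducing bootstrap consistency from a differential and a norm bound goes back to Bickel and Freedman (1981) and Parr (1985). The telescoping of convolution powers is used by Pitts (1994) and by Beutner and Zähle (2018). Dehling et al. (2015) regard $\widehat F_n$ as a mean in a weighted $L^2$-space when studying the bootstrap with non-overlapping blocks. Our treatment of the bootstrap mean through empirical block moments follows the line of Künsch (1989), Shao and Yu (1993) and Peligrad (1998), combined with the monotonicity device of Etemadi (1981).

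Section 2 states the results and compares them with the original statements. Section 3 contains the proofs, and Section 4 concludes. A standard moment inequality is proved in Appendix A.

## 2. Main Results

Let $\phi:\mathbb R\to[1,\infty)$ be a weight function, that is, continuous, non-increasing on $(-\infty,0]$ and non-decreasing on $[0,\infty)$. We assume throughout that

$$J:=\int\frac{dx}{\phi(x)}<\infty .$$

The observations $(X_i)$ form a strictly stationary sequence on $(\Omega,\mathcal F,\mathbb P)$ with marginal distribution function $F$. The bootstrap weights $W_{ni}\geq 0$ are defined on a second space $(\Omega',\mathcal F',\mathbb P')$ and satisfy $\sum_{i=1}^nW_{ni}=n$. Put $\widehat F_n^*:=\frac1n\sum_{i=1}^nW_{ni}\mathbb 1_{[X_i,\infty)}$. The limiting variance will be

$$\sigma^2:=\iint a(x_0)\,\Gamma(x_0,x_1)\,a(x_1)\,dx_0\,dx_1,\qquad a(x):=\int g_\alpha'\big(\mathcal C_p(F)(x+y)\big)\,dK(y),\tag{2}$$

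where $K:=\sum_{k\ge1}kp_kF^{*(k-1)}$ and

$$\Gamma(x_0,x_1):=F(x_0\wedge x_1)\big(1-F(x_0\vee x_1)\big)+\sum_{i=0}^1\sum_{k=2}^\infty\operatorname{Cov}\big(\mathbb 1_{\{X_1\le x_i\}},\mathbb 1_{\{X_k\le x_{1-i}\}}\big).$$

For single risks, $a=g_\alpha'\circ F$. The symbol $\rightsquigarrow$ denotes convergence in distribution, and $\mathcal N_{0,0}$ is the point mass at $0$.

### 2.1. The Case of i.i.d. Observations

We consider two resampling schemes.

**S1.** The vector $(W_{n1},\dots,W_{nn})$ is multinomial with $n$ trials and equal cell probabilities.

**S2.** $W_{ni}=Y_i/\overline Y_n$, where the $Y_i$ are nonnegative and i.i.d. with $0<\mathbb E'[Y_1]=\operatorname{Var}'[Y_1]^{1/2}<\infty$, and $\overline Y_n:=\frac1n\sum_{i=1}^nY_i$. If $\overline Y_n=0$, we put $W_{ni}:=1$.

**Theorem 1.** *Let $(X_i)$ be i.i.d. with $\int\phi^2\,dF<\infty$, and let S1 or S2 hold. Assume that $m<\infty$ and that $\mathcal C_p(F)$ takes the value $\alpha$ at most once. Then*

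$$\sqrt n\big(T(\widehat F_n)-T(F)\big)\rightsquigarrow\mathcal N_{0,\sigma^2}\tag{3}$$

*and*

$$\sqrt n\big(T(\widehat F_n^*(\omega,\cdot))-T(\widehat F_n(\omega))\big)\rightsquigarrow\mathcal N_{0,\sigma^2},\qquad\mathbb P\text{-a.e. }\omega.\tag{4}$$

### 2.2. The Case of Mixing Observations

Let $1\le\ell_n<n$ be integers and $k_n:=\lceil n/\ell_n\rceil$. We draw $k_n$ blocks, of lengths $l_{nj}:=\ell_n$ for $j<k_n$ and $l_{nk_n}:=n-(k_n-1)\ell_n$. Their starting points $I_{n1},\dots,I_{nk_n}$ are independent and uniform on $\{1,\dots,n-\ell_n+1\}$. Set

$$W_{ni}:=\sum_{j=1}^{k_n}\mathbb 1_{\{I_{nj}\le i<I_{nj}+l_{nj}\}},\qquad\widehat C_n:=\mathbb E'[\widehat F_n^*].$$

The strong mixing coefficient $\alpha(h)$ is the supremum of $|\mathbb P[A\cap B]-\mathbb P[A]\mathbb P[B]|$ over $k\geq 1$, $A\in\sigma(X_i:i\le k)$ and $B\in\sigma(X_i:i\ge k+h)$. We assume:

**A1.** $\int\phi^r\,dF<\infty$ for some $r>4$.

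**A2.** $\alpha(h)\le c\delta^h$ for some $c>0$ and $\delta\in(0,1)$.

**A3.** $\ell_n\to\infty$ and $\ell_n=O(n^\gamma)$ for some $\gamma\in(0,1/2)$.

**Theorem 2.** *Let A1–A3 hold. Assume that $m<\infty$ and that $\mathcal C_p(F)$ takes the value $\alpha$ at most once. Then (3) holds, and*

$$\sqrt n\big(T(\widehat F_n^*(\omega,\cdot))-T(\widehat C_n(\omega))\big)\rightsquigarrow\mathcal N_{0,\sigma^2},\qquad\mathbb P\text{-a.e. }\omega.\tag{5}$$

### 2.3. Relation to the Original Statements

The main theorems of Beutner and Zähle (2018) are special cases.

- Their Theorem 1 is our Theorem 1 with $p_1=1$. Their additional condition $\int_0^\infty\mathbb P'[Y_1>t]^{1/2}dt<\infty$ is not needed.
- Their Theorem 2 is our Theorem 1 with $\phi(x)=(1+|x|)^\lambda$, $\lambda>1$. Their condition $\sum_kp_kk^{1+\lambda}<\infty$ is relaxed to $m<\infty$.
- Their Theorem 3 is our Theorem 2 with $p_1=1$, since the $\beta$-mixing coefficients dominate $\alpha(h)$.

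Two details of their wording need comment. First, their Theorem 1 calls $\phi$ only continuous, but it is deduced from their Corollary 1, where $\phi$ is a weight function. This is the necessary reading: otherwise $\phi$ could equal $1$ on the support of an integer-valued law with $\sigma^2=\infty$.

Second, the variance displayed before their Theorem 2 evaluates $g_\alpha'$ at $F$ instead of $\mathcal C_p(F)$. This is a misprint. Their Corollaries 3 and 4, from which that theorem is deduced, give (2).

## 3. Proofs of Main Results

We work with the norm

$$\|v\|:=\Big(\int v(x)^2\phi(x)\,dx\Big)^{1/2}$$

and write $\|\cdot\|_s$ for the norm of $L^s(\mathbb P)$. By Cauchy–Schwarz, $\int|v|\,dx\le\sqrt J\,\|v\|$. Since $0\le a\le m/(1-\alpha)$, the linear functional

$$\dot Tv:=-\int a(x)v(x)\,dx$$

is bounded for $\|\cdot\|$. For independent centered random functions $V_j$, integrating the pointwise variances gives $\mathbb E\|\sum_jV_j\|^2=\sum_j\mathbb E\|V_j\|^2$.

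The monotonicity of $\phi$ gives $|\mathbb 1_{[y,\infty)}(x)-\mathbb 1_{[0,\infty)}(x)|\le\phi(y)/\phi(x)$. Integration in $x$ shows $|y|\le J\phi(y)$, so $F\in\mathbf F_1$ in both theorems. The same inequality shows that the centered functions $\xi_i:=\mathbb 1_{[X_i,\infty)}-F$ satisfy

$$|\xi_i(x)|\le\frac{\Phi_i}{\phi(x)},\qquad\|\xi_i\|\le\sqrt J\,\Phi_i,\qquad\text{where }\Phi_i:=\phi(X_i)+\mathbb E[\phi(X_1)].\tag{6}$$

### 3.1. Linearization of the Functional

In this subsection, $F\in\mathbf F_1$ and $\mathcal C_p(F)$ takes the value $\alpha$ at most once.

**Proposition 1.** *There is a bounded function $\rho\geq 0$ on $\mathbf F_1\times\mathbf F_1$ such that*

$$|T(G)-T(H)-\dot T(G-H)|\le\rho(G,H)\,\|G-H\|\qquad\text{whenever }\|G-H\|<\infty,$$

*and $\rho(G_n,H_n)\to0$ whenever $G_n\to F$ and $H_n\to F$ weakly.*

**Proof.** Define

$$K_{G,H}:=\sum_{k\ge1}p_k\sum_{j=0}^{k-1}G^{*j}*H^{*(k-1-j)},\qquad b_{G,H}:=\int_0^1g_\alpha'\big(t\,\mathcal C_p(G)+(1-t)\,\mathcal C_p(H)\big)\,dt .$$

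Then $K_{G,H}$ is the distribution function of a measure of mass $m$, and $0\le b_{G,H}\le1/(1-\alpha)$. Telescoping $G^{*k}-H^{*k}$ gives $\mathcal C_p(G)-\mathcal C_p(H)=(G-H)*K_{G,H}$. Hence

$$g_\alpha(\mathcal C_p(G)(z))-g_\alpha(\mathcal C_p(H)(z))=b_{G,H}(z)\int(G-H)(z-y)\,dK_{G,H}(y).$$

Integrate over $z$. As $G-H$ is integrable, (1) and Fubini's theorem yield

$$T(G)-T(H)=-\int a_{G,H}\,(G-H)\,dx,\qquad a_{G,H}(x):=\int b_{G,H}(x+y)\,dK_{G,H}(y).\tag{7}$$

Here $0\le a_{G,H}\le m/(1-\alpha)$ and $a_{F,F}=a$. By Cauchy–Schwarz, the asserted inequality holds with

$$\rho(G,H)^2:=\int\frac{(a_{G,H}(x)-a(x))^2}{\phi(x)}\,dx .$$

Now let $G_n,H_n\to F$ weakly, and write $a_n,b_n,K_n$ for the corresponding functions. By dominated convergence, it suffices to show that $a_n\to a$ almost everywhere.

Convolution is weakly continuous and $\sum_kkp_k<\infty$. Therefore $\mathcal C_p(G_n)$ and $\mathcal C_p(H_n)$ tend weakly to $\mathcal C_p(F)$, and $K_n$ tends weakly to $K$. By assumption there is a point $q$ with $\mathcal C_p(F)<\alpha$ on $(-\infty,q)$ and $\mathcal C_p(F)>\alpha$ on $(q,\infty)$.

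Fix $\varepsilon>0$. For large $n$, both $\mathcal C_p(G_n)$ and $\mathcal C_p(H_n)$ are smaller than $\alpha$ at $q-\varepsilon$ and larger than $\alpha$ at $q+\varepsilon$. Thus $\mathbb 1_{(q+\varepsilon,\infty)}\le(1-\alpha)b_n\le\mathbb 1_{(q-\varepsilon,\infty)}$, and so

$$m-K_n(q-x+\varepsilon)\le(1-\alpha)\,a_n(x)\le m-K_n(q-x-\varepsilon).$$

Let $n\to\infty$ and then $\varepsilon\downarrow0$. If $K$ is continuous at $q-x$, we obtain $(1-\alpha)a_n(x)\to m-K(q-x)=(1-\alpha)a(x)$. Only countably many $x$ are excluded. $\square$

By (7), $T$ is Lipschitz for the distance $\int|G-H|\,dx$. In particular, the statistics in (3)–(5) are measurable. We also note that, for distribution functions,

$$H_n\to F\text{ weakly and }\|G_n-H_n\|\to0\quad\Longrightarrow\quad G_n\to F\text{ weakly}.\tag{8}$$

Indeed, integration by parts gives $|\int f\,d(G_n-H_n)|\le\sup|f'|\,\sqrt J\,\|G_n-H_n\|$ for smooth $f$ with compact support.

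**Corollary 1.** *Let $H_n\in\mathbf F_1$ be nonrandom, let $G_n$ be random elements of $\mathbf F_1$, and put $Z_n:=\sqrt n(G_n-H_n)$. Assume that*

*(a) $H_n\to F$ weakly;*

*(b) $\|Z_n\|$ is bounded in probability;*

*(c) $\dot TZ_n\rightsquigarrow\mathcal N_{0,\sigma^2}$.*

*Then $\sqrt n(T(G_n)-T(H_n))\rightsquigarrow\mathcal N_{0,\sigma^2}$.*

**Proof.** Fix $M>0$. By (a), (8) and Proposition 1,

$$\varepsilon_n:=\sup\{\rho(G,H_n):G\in\mathbf F_1,\ \sqrt n\,\|G-H_n\|\le M\}\longrightarrow0 .$$

On the event $\{\|Z_n\|\le M\}$ we have $|\sqrt n(T(G_n)-T(H_n))-\dot TZ_n|\le M\varepsilon_n$. By (b), this difference tends to $0$ in probability, and (c) gives the claim. $\square$

### 3.2. Proof of Theorem 1

For (3), take $G_n=\widehat F_n$ and $H_n=F$, so that $Z_n=n^{-1/2}\sum_{i=1}^n\xi_i$. By (6), $\mathbb E\|Z_n\|^2=\mathbb E\|\xi_1\|^2<\infty$. By (6) and Fubini's theorem, the i.i.d. variables $\dot T\xi_i$ have mean $0$ and variance $\sigma^2$. Thus Corollary 1 applies.

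For (4), put $\eta_{ni}:=\mathbb 1_{[X_i,\infty)}-\widehat F_n=\xi_i-\frac1n\sum_{j=1}^n\xi_j$. By the strong law of large numbers, for $\mathbb P$-a.e. $\omega$ we have $\widehat F_n\to F$ weakly and

$$\frac1n\sum_{i=1}^n\|\eta_{ni}\|^2\le\frac1n\sum_{i=1}^n\|\xi_i\|^2=O(1),\qquad\frac1n\sum_{i=1}^n(\dot T\eta_{ni})^2\to\sigma^2,\qquad d_n:=\max_{i\le n}\frac{|\dot T\eta_{ni}|}{\sqrt n}\to0.\tag{9}$$

The last assertion holds because convergence of $\frac1n\sum_{i\le n}(\dot T\xi_i)^2$ forces $(\dot T\xi_n)^2/n\to0$.

Fix such an $\omega$, and take $G_n=\widehat F_n^*$ and $H_n=\widehat F_n$. Then (a) holds, and $Z_n=n^{-1/2}\sum_iW_{ni}\eta_{ni}$, where $\sum_i\eta_{ni}=0$.

- Under S1, $Z_n$ has the law of $S_n:=n^{-1/2}\sum_{j=1}^n\eta_{nI_j}$, with $I_1,\dots,I_n$ independent and uniform on $\{1,\dots,n\}$.
- Under S2, rescale so that $\mathbb E'[Y_1]=\operatorname{Var}'[Y_1]=1$, and put $S_n:=n^{-1/2}\sum_i(Y_i-1)\eta_{ni}$. Then $Z_n=S_n/\overline Y_n$ when $\overline Y_n>0$, and $\overline Y_n\to1$ $\mathbb P'$-a.s.

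So it suffices to verify (b) and (c) for $S_n$. In both cases $S_n$ is a sum of independent centered terms, and (9) gives

$$\mathbb E'\|S_n\|^2=\frac1n\sum_i\|\eta_{ni}\|^2=O(1),\qquad\operatorname{Var}'[\dot TS_n]=\frac1n\sum_i(\dot T\eta_{ni})^2\to\sigma^2 .$$

It remains to check Lindeberg's condition for $\dot TS_n$. Under S1, the summands are bounded by $d_n\to0$. Under S2, the Lindeberg sum at level $\varepsilon$ is at most

$$\operatorname{Var}'[\dot TS_n]\;\mathbb E'\big[(Y_1-1)^2\,\mathbb 1_{\{d_n|Y_1-1|>\varepsilon\}}\big]\longrightarrow0 .$$

Corollary 1 now gives (4). $\square$

### 3.3. Proof of Theorem 2

We use three classical facts about real random variables, all valid under A2. In (ii) and (iii), $f$ is any measurable function with $\mathbb E[f(X_1)]=0$ and $\|f(X_1)\|_r<\infty$.

(i) *Covariance inequality* (Davydov 1968). Let $U$ be $\sigma(X_i:i\le k)$-measurable and $V$ be $\sigma(X_i:i\ge k+h)$-measurable. If $t,t'>1$ and $1/t+1/t'<1$, then
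$$|\operatorname{Cov}(U,V)|\le12\,\alpha(h)^{1-1/t-1/t'}\|U\|_t\|V\|_{t'}.$$

(ii) *Central limit theorem* (Ibragimov 1962). The variance of $n^{-1/2}\sum_{i\le n}f(X_i)$ tends to
$$\tau^2:=\operatorname{Var}[f(X_1)]+2\sum_{k\ge2}\operatorname{Cov}(f(X_1),f(X_k)),$$
and its law tends weakly to $\mathcal N_{0,\tau^2}$.

(iii) *Moment inequality* (Yokoyama 1980; proved in Appendix A). For $2<s<r$ there is a constant $C$, independent of $f$ and $l$, such that
$$\Big\|\sum_{i\le l}f(X_i)\Big\|_s\le C\sqrt l\,\|f(X_1)\|_r.$$

Fix $s\in(4,r)$, $\kappa\in(2,s/2)$ and $\theta\in(\gamma,1/2)$. Consider the normalized block sums

$$B_{i,l}:=l^{-1/2}(\xi_i+\dots+\xi_{i+l-1}).$$

By (iii), (6) and A1, $\|B_{1,l}(x)\|_s\le C/\phi(x)$ for all $l$ and $x$. Minkowski's integral inequality then gives

$$\big(\mathbb E\|B_{1,l}\|^s\big)^{2/s}\le\int\|B_{1,l}(x)\|_s^2\,\phi(x)\,dx\le C^2J\qquad\text{for all }l.\tag{10}$$

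**Proof of (3).** Take $G_n=\widehat F_n$ and $H_n=F$, so that $Z_n=B_{1,n}$. Condition (b) follows from (10). Condition (c) follows from (ii) with $f(X_i)=\dot T\xi_i$. Here $\tau^2=\sigma^2$ by Fubini's theorem, which applies because (i) and (6) give

$$|\operatorname{Cov}(\xi_1(x_0),\xi_{1+h}(x_1))|\le\frac{C\,\alpha(h)^{1-2/r}}{\phi(x_0)\phi(x_1)}.$$

Corollary 1 yields (3). $\square$

For the bootstrap we need a strong law that is uniform in the block length.

**Lemma 1.** *Let $u$ be a continuous real function on $L^2(\phi(x)\,dx)$ with $|u(v)|\le C(1+\|v\|^\kappa)$. Then, as $N\to\infty$,*

$$\max_{1\le l\le N^\theta}\Big|\frac1N\sum_{i=1}^Nu(B_{i,l})-\mathbb E[u(B_{1,l})]\Big|\longrightarrow0\qquad\mathbb P\text{-a.s.}$$

**Proof.** By treating positive and negative parts separately, we may assume $u\ge0$. Write $A_{N,l}$ for the average and $\mu_l$ for its mean.

By (10), the variables $u(B_{i,l})$ are bounded in $L^t$, where $t:=s/\kappa>2$. Their covariance at lag $h$ is therefore bounded by a constant for $h<l$. For $h\ge l$ it is bounded by $C\alpha(h-l+1)^{1-2/t}$, by (i). Summing over $h$ gives $\operatorname{Var}[A_{N,l}]\le Cl/N$, with $C$ independent of $l$ and $N$.

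Choose an integer $d$ with $d(1-2\theta)>1$, and put

$$N_k:=k^d,\qquad D_k:=\max_{l\le N_{k+1}^\theta}|A_{N_k,l}-\mu_l| .$$

Bounding the maximum of the squares by their sum gives $\mathbb E[D_k^2]\le CN_{k+1}^{2\theta}/N_k$. This is summable, so $D_k\to0$ almost surely. If $N_k\le N\le N_{k+1}$ and $l\le N^\theta$, then $u\ge0$ implies

$$\frac{N_k}{N_{k+1}}(\mu_l-D_k)\le A_{N,l}\le\frac{N_{k+1}}{N_k}(\mu_l+D_{k+1}).$$

The claim follows because $N_{k+1}/N_k\to1$ and $\sup_l\mu_l<\infty$. $\square$

**Proof of (5).** Fix an $\omega$ for which the convergence in Lemma 1 holds for the three functions $\|v\|^\kappa$, $\dot Tv$ and $(\dot Tv)^2$. Put $w_{nj}:=l_{nj}/n$ and $V_{nj}:=B_{I_{nj},\,l_{nj}}$. Under $\mathbb P'$ the $V_{nj}$, $j\le k_n$, are independent, and

$$\sqrt n(\widehat F_n^*-F)=\sum_j\sqrt{w_{nj}}\,V_{nj},\qquad\sum_jw_{nj}=1,\qquad\max_jw_{nj}\le\frac{\ell_n}n\to0 .$$

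The expectation $\mathbb E'[u(V_{nj})]$ is exactly the average in Lemma 1, with $N=n-\ell_n+1$ and $l=l_{nj}$. By A3, $l_{nj}\le\ell_n\le N^\theta$ for large $n$. Hence, uniformly in $j\le k_n$,

$$\mathbb E'\|V_{nj}\|^\kappa=O(1),\qquad\operatorname{Var}'[\dot TV_{nj}]=\operatorname{Var}[\dot TB_{1,l_{nj}}]+o(1).\tag{11}$$

We apply Corollary 1 with $G_n=\widehat F_n^*$ and $H_n=\widehat C_n$, so that

$$Z_n=\sum_j\sqrt{w_{nj}}\,\big(V_{nj}-\mathbb E'[V_{nj}]\big).$$

All three conditions follow from (11).

(a) Since $\sum_j\sqrt{w_{nj}}\le\sqrt{k_n}$ and $\ell_n\to\infty$,
$$\|\widehat C_n-F\|\le n^{-1/2}\sum_j\sqrt{w_{nj}}\;\mathbb E'\|V_{nj}\|=O\big(\sqrt{k_n/n}\big)\to0 .$$
By (8), $\widehat C_n\to F$ weakly.

(b) By independence, $\mathbb E'\|Z_n\|^2\le\sum_jw_{nj}\,\mathbb E'\|V_{nj}\|^2=O(1)$.

(c) All blocks but the last have length $\ell_n$, and the weight of the last tends to $0$. By (ii), $\operatorname{Var}[\dot TB_{1,\ell_n}]\to\sigma^2$. Therefore
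$$\operatorname{Var}'[\dot TZ_n]=\sum_jw_{nj}\operatorname{Var}'[\dot TV_{nj}]\to\sigma^2 .$$
Moreover,
$$\sum_jw_{nj}^{\kappa/2}\;\mathbb E'\big|\dot T(V_{nj}-\mathbb E'[V_{nj}])\big|^\kappa=O\big((\ell_n/n)^{\kappa/2-1}\big)\to0 ,$$
so Lyapunov's theorem gives $\dot TZ_n\rightsquigarrow\mathcal N_{0,\sigma^2}$.

This proves (5), and with it Theorem 2. $\square$

## 4. Conclusions

The main theorems of Beutner and Zähle (2018) follow from identity (7), second moment bounds and one-dimensional central limit theorems. In the dependent case, the only almost sure statement required is Lemma 1. The argument does not give weak convergence of the bootstrapped empirical process, nor the abstract delta-method developed in the appendices of that article. Those results remain of interest for other functionals, but the theorems on the Average Value at Risk need neither.

## Appendix A. The Moment Inequality

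For completeness we derive (iii) from (i), using the standard martingale decomposition (cf. McLeish 1975). Let $\mathbb E_j$ denote conditional expectation given $X_1,\dots,X_j$, with $\mathbb E_j:=\mathbb E$ for $j\le0$. Put $\delta_1:=\delta^{1/s-1/r}<1$.

By duality, A2, and (i) with exponents $s/(s-1)$ and $r$,

$$\|\mathbb E_{i-h}f(X_i)\|_s\le C\delta_1^h\,\|f(X_1)\|_r\qquad\text{for }h\ge1 .$$

For $h=0$ the same bound is trivial. Write $f(X_i)=\sum_{h\ge0}M_{i,h}$, where $M_{i,h}:=\mathbb E_{i-h}f(X_i)-\mathbb E_{i-h-1}f(X_i)$. For fixed $h$, the $M_{i,h}$ are martingale differences in $i$. The inequalities of Burkholder (1973) and Minkowski give

$$\Big\|\sum_{i\le l}M_{i,h}\Big\|_s\le C_s\Big(\sum_{i\le l}\|M_{i,h}\|_s^2\Big)^{1/2}\le C\sqrt l\,\delta_1^h\,\|f(X_1)\|_r .$$

Summing over $h$ proves (iii). $\square$
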